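# Quantile Mediation Beyond the Range of the Data: Sharp Limits in Log-Concave Structural Equation Models

Claude

*Autonomous unpublished manuscript*

## Summary

Quantile mediation analysis is often motivated by the upper tail of an outcome, where observations are scarce. We determine how far into that tail the quantile natural indirect effect can be learned from $n$ observations. Our model enlarges the Gaussian copula model of Chen et al. (2024). After unknown monotone transformations, the outcome is additive in $k$ conditionally independent mediators and an independent error, all with unspecified log-concave distributions. Continuous exposures and confounders are allowed under a local smoothness bound.

We construct rank-based confidence intervals that are valid in finite samples, simultaneously at all quantile levels. We study them at tail probability $n^{-t}$, under alternatives in which the exposure shifts the transformed mediators and all components have Gaussian-like tails of a common order. With one mediator, the sign of a fixed effect can be established if $t<\min(2,1/\theta_1)$, and no valid test can establish it if $t$ exceeds this threshold. In the Gaussian case, $\theta_1$ is the squared partial correlation of mediator and outcome. With $k$ mediators, the threshold can reach $k+1$. We also obtain the exact exponent of the smallest detectable effect, and the best limiting relative width of an interval for the mediated log relative risk. In the same model, direct and total effects cannot be detected for any $t>1$.

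*Some key words:* Detection boundary; extreme quantile; Gaussian copula; generalized structural equation model; log-concavity; rank test.

## 1. Introduction

Mediation analysis asks how much of the effect of an exposure passes through intermediate variables. When a disease is defined by a high percentile of an outcome, as childhood obesity is, a natural estimand is the quantile natural indirect effect, or qNIE. Imai et al. (2010), Bind et al. (2017) and Hsu et al. (2023) developed methods for fixed quantile levels. Chen et al. (2024) obtained a closed form for the qNIE in a generalized structural equation model (SEM), which combines parametric margins with a Gaussian copula, and gave a bootstrap test of no mediation.

In the generalized SEM, the null hypothesis is the same at every quantile level. Evidence from the centre of the distribution is therefore carried into the tail by assumption. This raises a basic question: without the parametric margins and the Gaussian copula, up to what level can the data still establish mediation? One might expect the limit to be the sample maximum, at tail probability about $1/n$. We show that additivity and log-concavity take the analysis polynomially further, and we find the limit.

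The problem has three difficulties. First, one of the two quantiles being compared belongs to a cross-world outcome, and at the levels of interest the factual outcome has no exceedances either. Second, the scales on which the structural equation is additive are unknown. Third, log-concavity does not determine an unobserved tail, which may decay exponentially or stop abruptly. A valid procedure must allow for every such continuation.

In this paper, we give a procedure that is valid at every sample size (Theorem 1). For shift alternatives with Gaussian-like tails, we prove that it attains the exact detection boundary (Theorem 2) and the best limiting relative interval width (Theorem 3). Up to three phases appear as the quantile level increases. In the first, the mediated log relative risk can be estimated with vanishing relative error. In the second, only its sign and order of magnitude can be learned. In the third, no valid test has power. The beginning of the third phase for a fixed effect does not depend on the number of continuous confounders.

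Earlier work on extreme causal quantiles concerns total effects and relies on extreme-value tail models (Zhang, 2018; Deuber et al., 2024; Li & Castro-Camilo, 2026; Wang et al., 2026). De Valk (2016) estimates probabilities of order $n^{-t}$ by assuming a large deviation principle. Here a tail model is used only to describe the alternatives, and plays no part in validity. We know of no earlier theory for indirect effects at levels tending to one.

Several of our ingredients have precedents. Convolving separately observed components to reach beyond the record is the joint probability method of Pugh & Vassie (1980); Huang et al. (2023) study the effect of unobserved tails on sums with a common input distribution. Projecting a nonparametric confidence set onto a functional follows Donoho (1988), and Walther et al. (2022) do so under log-concavity. Our recovery of the additive scales adapts the standard-sequence argument of conjoint measurement (Luce & Tukey, 1964).

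Section 2 describes the model, and Section 3 gives the procedure and its optimality. Section 4 treats the generalized SEM and examines the assumptions. Section 5 concludes. All proofs are in Appendix A.

## 2. Quantile Mediation Effects in the Tail

### 2.1. Definition of the effects

We observe $n$ independent copies of $(S,X,M,Y)$, consisting of an exposure, confounders, mediators $M=(M_1,\ldots,M_k)$ and an outcome. The dimensions are fixed. Each mediator and the outcome take values in a given open interval.

Fix exposure values $s_0\ne s_1$ and a confounder value $x$. Let $Q_{jl}$ be the quantile function of the potential outcome $Y\{s_j,M(s_l)\}$ given $X=x$. The indirect, direct and total effects are
$$
\mathrm{qNIE}_\tau=Q_{11}(\tau)-Q_{10}(\tau),\qquad 
\mathrm{qNDE}_\tau=Q_{10}(\tau)-Q_{00}(\tau),\qquad
\mathrm{qTE}_\tau=Q_{11}(\tau)-Q_{00}(\tau).
$$
Since the outcome scale will be unspecified, we measure the size of the indirect effect by the mediated log relative risk
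$$
\mathrm{LRR}_\tau=\log\frac{1-\tau}{\mathrm{pr}[\,Y\{s_1,M(s_0)\}>Q_{11}(\tau)\mid X=x\,]}.
$$
It compares the prevalence of outcomes above the $\tau$th quantile at exposure $s_1$ with the prevalence after the mediators are returned to their values under $s_0$.

### 2.2. The model

Write $Z=(S,X)$ and $z_j=(s_j,x)$. Let $P_z$ be the law of $(M,Y)$ given $Z=z$, and put $P_j=P_{z_j}$.

**Condition 1 (Structural equations).** Given $X=x$, the law of $[M(s_j),Y\{s_j,M(s_j)\}]$ is $P_j$ for $j=0,1$, and
$$
M_i(s_j)=g_i(U_{ij}),\qquad 
Y(s_1,m)=H\Big\{V+\sum_{i=1}^k\beta_i\,g_i^{-1}(m_i)\Big\}. \tag{2.1}
$$
The $\beta_i$ are real numbers. The maps $g_i$ and $H$ are increasing homeomorphisms of $\mathbb R$ onto the given intervals. For each $j$, the variables $V,U_{1j},\ldots,U_{kj}$ are independent and have log-concave densities.

The first requirement follows from consistency and ignorability of the exposure. The independence of $V$ and the mediators is the second part of sequential ignorability. Every ingredient of (2.1) is unknown. The laws of $U_{i0}$ and $U_{i1}$ may be unrelated, and the observed variables may have heavy tails. Under Condition 1, $\mathrm{LRR}_\tau$ and $\mathrm{qNIE}_\tau$ have the same sign.

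For continuous $Z$, observations near $z_j$ must carry information about $P_j$. Let $B\ge1$ be a bound chosen by the analyst.

**Condition 2 (Local smoothness).** For $j=0,1$, all possible values $z$ with $\|z-z_j\|\le1/B$, and all Borel sets $C$,
$$
|P_z(C)-P_j(C)|\le B\|z-z_j\|\,P_j(C)+1/n. \tag{2.2}
$$

The term $1/n$ accommodates unbounded scores, such as those of Gaussian models. The condition is empty when $Z$ has finitely many possible values and $B$ is large.

A *specification* consists of a law for $Z$, the laws $P_z$, and the ingredients of (2.1). Let $\mathcal P_n$ be the set of specifications satisfying Conditions 1 and 2.

**Example 1.** The generalized SEM of Chen et al. (2024) satisfies Condition 1 with $k=1$, $\beta_1=\beta_M$, $V\sim N(0,1)$ and $U_{1j}\sim N(\alpha_S\xi_j,1)$, where $\xi_j=\Phi^{-1}\{F_{S\mid X}(s_j\mid x)\}$. The margins and the direct effect are absorbed into $g_1$ and $H$. The qNIE vanishes at one level exactly when it vanishes at all levels. If instead $U_{10}$ and $U_{11}$ are normal with different variances and $\beta_M\neq0$, the qNIE changes sign at exactly one level.

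### 2.3. Analytic tasks

We wish to test
$$
H_0:\mathrm{qNIE}_\tau=0 \tag{2.3}
$$
and to give an interval for $\mathrm{LRR}_\tau$, with error control over all of $\mathcal P_n$. The null includes the cases in which the exposure does not affect the mediators, the mediators do not affect the outcome, or both. It also includes cancellation at the single level $\tau$.

## 3. A Rank-Based Test and Its Optimality

### 3.1. Formulation

Define the windows $W_{jl}=\{z:\|z-z_j\|\le2^{-l}/B\}$ for $j=0,1$ and $l=0,\ldots,n$. A *box* is a product of $k+1$ intervals in the space of $(M,Y)$. Let $\mathbb P_n$ be the empirical law. Let $\mathcal C_n$ contain every $\tilde P\in\mathcal P_n$ such that, for all windows $W$ and boxes $C$,
$$
\big|\tilde P(W\times C)^{1/2}-\mathbb P_n(W\times C)^{1/2}\big|\le\eta_n,\qquad 
\eta_n^2=8(k+4)\log(2n)/n. \tag{3.1}
$$
Let $I_\tau$ be the smallest closed interval containing $\mathrm{LRR}_\tau(\tilde P)$ for all $\tilde P\in\mathcal C_n$, and the whole extended line if $\mathcal C_n$ is empty. The test rejects (2.3) when $0\notin I_\tau$, and reports the sign of $I_\tau$.

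**Theorem 1.** *For every $n$ and every specification in $\mathcal P_n$,*
$$
\mathrm{pr}\{\mathrm{LRR}_\tau\in I_\tau\text{ for all }\tau\in(0,1)\}\ge1-1/n .
$$
*The intervals depend on the mediators and the outcome only through their coordinatewise ranks.*

### 3.2. The detection boundary

From now on, write $L=\log n$ and let $1-\tau=p=n^{-t}$ for a fixed $t>0$. Take $B=B_n$ with $B/L\to\infty$ and $B=n^{o(1)}$, for example $B=L^2$.

Say that a value of a random variable has *depth* $a$ if it is exceeded with probability $n^{-a}$. The *profile* of the variable is the function sending $a>0$ to its $(1-n^{-a})$th quantile. A sample of size $n$ reaches depth about one.

We evaluate power along the following alternatives, which may vary with $n$.

**Condition 3 (Alternatives).** The true specification $P$ satisfies Condition 1 and the following.

(a) Each $\beta_iU_{i0}$ has the law of $\beta_iU_{i1}-\delta_i$. The total shift $\delta=\sum_i\delta_i$ is bounded, $|\delta|=n^{-r+o(1)}$ for some $r\ge0$, and $\max_i|\delta_i|=O(|\delta|)$.

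(b) There are constants $\lambda\in(0,1)$ and $\theta_0,\ldots,\theta_k>0$ with $\sum_i\theta_i=1$, and a scale $\sigma\to\infty$ with $\sigma=o(L)$. The profiles of $V/\sigma$ and $\beta_iU_{i1}/\sigma$ converge pointwise to $u_0$ and $u_i$, respectively, where
$$
u_i(a)=\theta_i^{1-\lambda}a^\lambda\qquad(i=0,\ldots,k).
$$

(c) For constants $D\ge0$ and $c_1,c_2>0$, we have $c_1R^D\le\mathrm{pr}(\|Z-z_j\|\le R)\le c_2R^D$ for $0<R\le1$ and $j=0,1$. Moreover, (2.2) holds with $B$ and $1/n$ on its right side replaced by $o(B)$ and $o(1/n)$.

Part (b) is what we mean by Gaussian-like tails. It covers fixed log-concave laws whose log survival functions are asymptotic to negative multiples of $v^{1/\lambda}$. For Gaussian components, $\lambda=1/2$ and the $\theta_i$ are their shares of the variance. In part (c), $D$ is the number of continuous coordinates of $Z$. Put
$$
\gamma=1/(2+D).
$$

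For $a=(a_0,\ldots,a_k)\in[0,\infty)^{k+1}$, write
$$
|a|=\sum_{i=0}^k a_i,\qquad \bar a=\max_{i\ge1}a_i,\qquad u(a)=\sum_{i=0}^k u_i(a_i).
$$
On $\{|a|\le t,\ a_0\le1\}$, the strictly concave function $u$ has the unique maximizer
$$
a_0^\circ=\min(\theta_0t,1),\qquad a_i^\circ=(t-a_0^\circ)\theta_i/(1-\theta_0)\quad(i\ge1).
$$
Let $y_t=u(a^\circ)$ and $\bar\theta=\max_{i\ge1}\theta_i$. Define
$$
t^*=\min\Big(\frac1{\bar\theta},\ 1+\frac{1-\theta_0}{\bar\theta}\Big), \tag{3.2}
$$
$$
r^*(t)=\min\big\{|a|-t+\gamma(1-\bar a)_+:\ a_0\le1,\ u(a)\ge y_t\big\}. \tag{3.3}
$$
We have $\bar a^\circ<1$ exactly when $t<t^*$. Every feasible point of (3.3) has $|a|\ge t$, with equality only at $a^\circ$. Hence $r^*(t)=0$ for $t\ge t^*$, and
$$
0<r^*(t)\le\gamma(1-\bar a^\circ)<\gamma\qquad(t<t^*). \tag{3.4}
$$

**Theorem 2.** *Assume Condition 3 and let $\tau=1-n^{-t}$.*

(i) *If $r<r^*(t)$, then for all large $n$ the test rejects (2.3) and reports the correct sign with probability at least $1-1/n$.*

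(ii) *If $r>r^*(t)$, or if $t>t^*$, then every sequence of tests of (2.3) with size at most $\omega$ over $\mathcal P_n$ has power at most $\omega+o(1)$. This remains true when $g_i$, $H$ and $\beta_i$ are known.*

Thus a fixed effect is detectable for $t<t^*$ and undetectable for $t>t^*$. We always have $1<t^*\le k+1$. The upper bound is attained when the mediators have equal shares, none larger than $\theta_0$. The procedure uses no knowledge of $r$, $\lambda$, $D$ or the $\theta_i$.

The threshold has a simple explanation. An outcome of depth $t$ typically arises when component $i$ has depth $\theta_it$, and these smaller depths may all be observable. The error $V$ is common to the two potential outcomes, so its unobserved tail changes only which mediator depths are relevant. In the worst case, $V$ stops at depth one. The mediators must then supply depth $t-1$, and detection fails once one of them is pushed beyond depth one.

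### 3.3. The size of the effect

Define
$$
\Gamma_-=\min\Big(1,\frac1{\theta_0t}\Big)^{1-\lambda},\qquad 
\Gamma_+=\max\Big\{1,\frac{t-1}{(1-\theta_0)t}\Big\}^{1-\lambda}.
$$

**Theorem 3.** *Assume Condition 3, $\tau=1-n^{-t}$ and $r<r^*(t)$. Then $\mathrm{LRR}_\tau\sim\delta L\,t^{1-\lambda}/(\lambda\sigma)$, and the following hold for every $\epsilon>0$.*

(i) *For all large $n$, with probability at least $1-1/n$,*
$$
I_\tau/\mathrm{LRR}_\tau\subset[\Gamma_--\epsilon,\ \Gamma_++\epsilon].
$$

(ii) *Let $J$ be any interval for $\mathrm{LRR}_\tau$ with coverage at least $1-\omega$ over $\mathcal P_n$. With probability at least $1-2\omega-o(1)$, the set $J/\mathrm{LRR}_\tau$ contains a point below $\Gamma_-+\epsilon$ and a point above $\Gamma_+-\epsilon$.*

We have $\Gamma_-=\Gamma_+=1$ exactly when $t\le1/\theta_0$. In that range, every effect with $r<r^*(t)$ can be estimated with vanishing relative error. For $1/\theta_0<t<t^*$, its size is determined only up to the factors $\Gamma_-$ and $\Gamma_+$.

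## 4. Consequences

### 4.1. The generalized SEM

Consider Example 1 with fixed $\beta_M\ne0$ and $\alpha_S=\alpha n^{-r}$, where $\alpha\ne0$. Conditions 3(a) and 3(b) hold with
$$
\delta=\alpha_S\beta_M(\xi_1-\xi_0),\quad \lambda=\tfrac12,\quad \sigma^2=2(1+\beta_M^2)L,\quad \theta_1=1-\theta_0=\frac{\beta_M^2}{1+\beta_M^2}.
$$

For the smoothness part of Condition 3(c), suppose that near $z_j$ the log density of $P_z$ is Lipschitz in $z$ with constant $K(m,y)$. Suppose also that $E_z\exp(cK)$ is uniformly bounded for some $c>0$. The event $K>2L/c$ then has probability $O(n^{-2})$. Outside it, the density ratio is $1+O(L\|z-z_j\|)$ on the windows, as required. This covers normal and gamma margins with smooth links, for which $K$ grows at most quadratically in the normal scores.

**Corollary 1.** *For this sequence of generalized SEMs, under Condition 3(c),*
$$
t^*=\min(2,\ 1+\beta_M^{-2}).
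$$
*Moreover, $y_t=t^{1/2}$ for $t\le1/\theta_0$, and $y_t=\{\theta_1(t-1)\}^{1/2}+\theta_0^{1/2}$ otherwise. For $t<t^*$,*
$$
r^*(t)=
\begin{cases}
1-t+(y_t-\theta_1^{1/2})^2/\theta_0, & \text{if }\theta_1^{1/2}y_t>1-\gamma\theta_0,\\[2pt]
\gamma(2-t), & \text{if }(1-\gamma)\theta_0^{1/2}y_t>1-\gamma\theta_0,\\[2pt]
\gamma-t+(1-\gamma)y_t^2/(1-\gamma\theta_0), & \text{otherwise.}
\end{cases}
$$

For a discrete design and $t\le1$, this gives
$$
n^{-r^*(t)}=\{n(1-\tau)^{2\theta_1/(1+\theta_1)}\}^{-1/2}.
$$
The effective sample size is therefore of larger order than the number of exceedances, $n(1-\tau)$, even within the range of the data.

**Example 2.** Take $D=0$ and $\beta_M=0.5$, a value used in the simulations of Chen et al. (2024). Then $t^*=2$, and vanishing relative error is attainable up to $t=1.25$. At the level of the sample maximum, $r^*(1)=1/3$. At $t=1.5$, we have $r^*(t)\approx0.22$ and $[\Gamma_-,\Gamma_+]\approx[0.91,1.29]$.

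### 4.2. What stops at the sample maximum

The extension beyond $t=1$ is specific to the indirect effect, and it needs both structural assumptions.

**Proposition 1.** *Assume Condition 3, let $Y$ be continuously distributed under $P_0$, and let $\tau=1-n^{-t}$ with $t>1$. Every test of size $\omega$ has power at most $\omega+o(1)$ in each of the following problems:*

(i) *testing $\mathrm{qNDE}_\tau=0$, or $\mathrm{qTE}_\tau=0$, over $\mathcal P_n$;*

(ii) *testing (2.3) when log-concavity is removed from Condition 1;*

(iii) *testing (2.3) when the outcome equation is replaced by the requirement that $Y(s_1,m)$ be independent of the mediators and stochastically monotone in each $m_i$.*

## 5. Concluding Remarks

In the generalized SEM, the sign of the indirect effect carries over to all quantile levels. We have found how much of that conclusion the data can support when only additivity, independence, log-concavity and local smoothness are retained. With one mediator and $0<|\beta_M|\le1$, a fixed effect remains detectable at tail probability $n^{-t}$ for every $t<2$.

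The results describe statistical limits and do not yet give a practical method. Computing $I_\tau$ is an infinite-dimensional optimization, for which we give no algorithm, and the constant in (3.1) is conservative. Validity holds throughout $\mathcal P_n$, but optimality is proved only under Condition 3 and away from the boundary $r=r^*(t)$. In particular, the power results do not cover $\beta_M\to0$. Mediators that remain dependent given the exposure and confounders are also left open.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Suppose that a class of sets has at most $N$ traces on any $2n$ points. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) state that each of
$$
\sup\frac{P-\mathbb P_n}{P^{1/2}},\qquad \sup\frac{\mathbb P_n-P}{\mathbb P_n^{1/2}}
$$
exceeds $\eta$ with probability at most $4Ne^{-n\eta^2/4}$. The larger of the two bounds $\sup|P^{1/2}-\mathbb P_n^{1/2}|$.

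Intervals have at most $(2n)^2$ traces, and there are at most $4n$ windows, so here $N\le2(2n)^{2k+3}$. The true specification therefore lies outside $\mathcal C_n$ with probability at most $16(2n)^{-5}\le1/n$.

Monotone homeomorphisms of the mediators, and increasing homeomorphisms of the outcome, preserve $\mathcal P_n$, the boxes and $\mathrm{LRR}_\tau$. Two samples with the same ranks are related by such maps. Thus $I_\tau$ is a function of the ranks and the window memberships, which also proves its measurability. ∎

### A.2. Preliminaries

Assume Condition 3 from now on. By the invariance just noted, we may take the true $g_i$ and $H$ to be identity maps and $\beta_i=1$.

We use two standard sets of facts.

- Log-concave densities are closed under convolution and have log-concave survival functions (Prékopa, 1973). Their profiles are therefore concave.
- A locally bounded sequence of convex functions on an open interval has a locally uniformly convergent subsequence. If the limit is differentiable, the one-sided derivatives converge locally uniformly (Rockafellar, 1970, Theorems 10.9 and 24.5).

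Let $\Lambda_0(v)=-\log\mathrm{pr}(V>v)$ and $\Lambda_i(v)=-\log\mathrm{pr}(U_{i1}>v)$. These functions are convex. By Condition 3(b), locally uniformly in $\zeta>0$,
$$
\Lambda_i(\sigma\zeta)/L\to u_i^{-1}(\zeta),\qquad 
\Lambda_i'(\sigma\zeta)\sim(L/\sigma)\,(u_i^{-1})'(\zeta)\to\infty. \tag{A.1}
$$

Let $A=(A_0,\ldots,A_k)$ have independent coordinates with $\mathrm{pr}(A_i>a)=n^{-a}$. Every random variable has the law of its profile evaluated at $A_i$. The first lemma is a form of Laplace's principle.

**Lemma 1.** *Let nondecreasing functions $f_{ni}$ on $(0,\infty)$ converge pointwise to functions $f_i$ that are continuous on $[0,\infty)$. Put $T_n=\sum_if_{ni}(A_i)$ and $f(a)=\sum_if_i(a_i)$.*

(i) *Let $y_n\to y$, and let $c:[0,\infty)^{k+1}\to[0,\infty]$ be lower semicontinuous. If $0<N<\inf\{|a|+c(a):f(a)\ge y\}$, then*
$$
E\{n^{-c(A)};\,T_n>y_n\}\le n^{-N+o(1)}.
$$

(ii) *The $(1-n^{-t})$th quantile of $T_n$ converges to $\max_{|a|\le t}f(a)$.*

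*Proof.* If $a^{(n)}\to a$, monotonicity and continuity give $\limsup_n\sum_if_{ni}(a_i^{(n)})\le f(a)$. By compactness, for large $n$ the event $T_n>y_n$ implies $|A|+c(A)>N$. The density of $A$ is $L^{k+1}n^{-|a|}$, so the region $|a|\le N$ contributes at most $(LN)^{k+1}n^{-N}$. Also $\mathrm{pr}(|A|>N)=n^{-N+o(1)}$. This proves (i).

The upper bound in (ii) follows from (i) with $c=0$. For the lower bound, take $a$ with positive coordinates and $|a|<t$. Then $\mathrm{pr}\{T_n\ge\sum_if_{ni}(a_i)\}\ge n^{-|a|}>n^{-t}$. ∎

**Lemma 2.** *There is a deterministic sequence $\kappa_n=n^{-\gamma+o(1)}$, with $\kappa_n\geq n^{-\gamma}$, such that whenever $P$ and $\tilde P$ both belong to $\mathcal C_n$,*
$$
|\tilde P_j(C)^\gamma-P_j(C)^\gamma|\le\kappa_n\qquad\text{for all boxes }C\text{ and }j=0,1. \tag{A.2}
$$

*Proof.* Let $\mu=\max\{P_j(C),\tilde P_j(C)\}$. We may assume that $\mu\ge1/n$. Choose $l$ with $(n\mu)^{-\gamma}/2<2^{-l}\le(n\mu)^{-\gamma}$, and put $W=W_{jl}$. If $\tilde P(W)=0$, interpret $\tilde P(C\mid W)$ as $\tilde P_j(C)$.

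Applying (3.1) to $C$ and to the whole space gives
$$
|\tilde P(C\mid W)^{1/2}-P(C\mid W)^{1/2}|\le4\eta_nP(W)^{-1/2}.
$$
By (2.2), both conditional probabilities are at most $3\mu$, and
$$
|\tilde P_j(C)-P_j(C)|\le2^{1-l}\mu+2/n+14\eta_n\{\mu/P(W)\}^{1/2}.
$$
Since $P(W)\ge c_1(2^{-l}/B)^D$ and $(1-\gamma D)/2=\gamma$, the right side is at most $n^{o(1)}\mu(n\mu)^{-\gamma}$. Multiplying by $\mu^{\gamma-1}$ bounds the left side of (A.2). ∎

Call a sequence $\tilde P$ *close* if it satisfies Condition 1 and (A.2). For a close sequence and any $c>0$, we have $\tilde P_j(C)/P_j(C)\to1$ uniformly over boxes with $P_j(C)\ge n^{-1+c}$. Sections A.3–A.5 are deterministic and concern close sequences.

### A.3. Recovering the additive scales

Write $\phi_i=\tilde\beta_i\tilde g_i^{-1}$ and $\chi=\tilde H^{-1}$. Dividing $\tilde V$ and all the $\phi_i$ by a common positive number, and subtracting a constant from each, can be absorbed into $\chi$. This does not change $\mathrm{LRR}_\tau(\tilde P)$.

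**Lemma 3.** *For a close sequence, all $\tilde\beta_i$ are eventually positive. After a normalization of the kind just described,*
$$
\phi_i(\sigma\zeta)\to\zeta\qquad\{0<\zeta<u_i(1)\}.
$$
*On $(0,1)$, the profile of $\tilde V$ then converges to $u_0$, and the profile of $\phi_i(M_i)$ under either $\tilde P_j$ converges to $u_i$.*

*Proof.* *Step 1: an approximate functional equation.* Let $\zeta$ range over a compact subset of $\{\zeta\in(0,\infty)^{k+1}:\sum_iu_i^{-1}(\zeta_i)<1\}$. Put $v=\sigma\zeta_0$, $m_i=\sigma\zeta_i$, $y=v+\sum_im_i$ and $C(m)=\prod_i(m_i,m_i+1]$. Under $P_1$, the probability that $Y>y$ given $M\in C(m)$ lies between $e^{-\Lambda_0(v)}$ and $e^{-\Lambda_0(v-k)}$.

By (A.1), the two boxes defining this conditional probability have probability at least $n^{-1+c}$ for some $c>0$. Closeness and the divergence of $\Lambda_0'$ therefore give, uniformly for large $n$,
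$$
e^{-\Lambda_0(v+1)}<\tilde P_1\{Y>y\mid M\in C(m)\}<e^{-\Lambda_0(v-k-1)}. \tag{A.3}
$$
Increasing $m_i$ by $k+2$ with $y$ fixed thus increases the middle term. The mediators are independent under $\tilde P_1$, so this forces $\tilde\beta_i>0$.

It follows that $\mathrm{pr}\{\tilde V>\chi(y)-\sum_i\phi_i(m_i)\}$ is nondecreasing in $m$. It lies between its conditional averages over $C(m_1-1,\ldots,m_k-1)$ and $C(m)$. Let $\nu$ be the increasing map that sends each quantile of $V$ to the same quantile of $\tilde V$. Then (A.3) yields
$$
\nu(v-k-1)\le\chi\Big(v+\sum_im_i\Big)-\sum_i\phi_i(m_i)\le\nu(v+k+1). \tag{A.4}
$$

*Step 2: comparing increments.* Fix $i\ge1$. Call nondegenerate compact intervals $I,J\subset(0,\infty)$ compatible if $u_i^{-1}(\max I)+u_0^{-1}(\max J)<1$. Write $\phi_i[I]$ and $\nu[J]$ for the increments over $\sigma I$ and $\sigma J$.

Hold the other coordinates of $\zeta$ at small positive values. Apply (A.4) at $(m_i+\Delta,v)$ and at $(m_i,v+\Delta)$. The term involving $\chi$ cancels, leaving
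$$
\nu(v+\Delta-k-1)-\nu(v+k+1)\le\phi_i(m_i+\Delta)-\phi_i(m_i)\le\nu(v+\Delta+k+1)-\nu(v-k-1).
$$
Since $\sigma\to\infty$, compatible intervals eventually satisfy $\phi_i[I]\le\nu[J]$ if $I$ is shorter than $J$. They eventually satisfy $\phi_i[I]\ge\nu[J]$ if $I$ is longer.

Now divide $I$ into $n_1$ equal parts and $J$ into $n_2$ equal parts, and apply these inequalities to all pairs of parts. If $n_1/n_2>|I|/|J|$, averaging gives $\phi_i[I]/\nu[J]\le n_1/n_2$ eventually. If $n_1/n_2<|I|/|J|$, the reverse inequality holds. Hence
$$
\phi_i[I]/\nu[J]\to|I|/|J|.
$$

*Step 3: normalization.* Any two compact intervals in $(0,u_0(1))$ are compatible with a common $I$ near zero. Any compact $I\subset(0,u_i(1))$ is compatible with some $J$. A single rescaling therefore makes all the increments converge to the corresponding lengths. After subtracting constants, $\phi_i(\sigma\zeta)\to\zeta$ and $\nu(\sigma\zeta)\to\zeta$ on their respective intervals. The convergence is locally uniform by monotonicity.

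By closeness and the boundedness of $\delta_i$, the profile of $M_i/\sigma$ under either $\tilde P_j$ converges to $u_i$ on $(0,1)$. Composing the profiles of $M_i$ and $V$ with $\phi_i$ and $\nu$ completes the proof. ∎

The normalized profiles are concave and nondecreasing. Every subsequence therefore has a further subsequence along which they converge on all of $(0,\infty)$. Each limit is a *continuation* of $u_i$, by which we mean a concave nondecreasing function on $[0,\infty)$ that equals $u_i$ on $[0,1]$.

### A.4. The least favourable continuation

**Lemma 4.** *Let $t<t^*$, let $u_i^*$ be arbitrary continuations, and put $u^*(a)=\sum_iu_i^*(a_i)$.*

(i) *On $\{|a|\le t\}$, the function $u^*$ has a unique maximizer $a^*$. The maximizer and the maximum $y^*$ depend only on $u_0^*$. Moreover, $|a^*|=t$, $a_0^*>0$, and $a_i^*=h\theta_i\le a_i^\circ$ for $i\ge1$, where*
$$
\min(t,1/\theta_0)\le h\le\max\{t,(t-1)/(1-\theta_0)\}. \tag{A.5}
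$$

(ii) *If $u^*(a)\ge y^*$, then $|a|+\gamma(1-\bar a)_+\ge t+r^*(t)$.*

*Proof.* (i) First maximize $\hat u(a)=u_0^*(a_0)+\sum_{i\ge1}u_i(a_i)$. Put $e_i=\theta_i/(1-\theta_0)$ and $G(b)=(1-\theta_0)^{1-\lambda}b^\lambda$. Given $a_0$, the unique best choice is $a_i=(t-a_0)e_i$, with value $u_0^*(a_0)+G(t-a_0)$.

This function of $a_0$ is strictly concave, increases on $[0,a_0^\circ]$, and has slope $-\infty$ at $t$. Its maximizer thus satisfies $a_0^\circ\le a_0^*<t$, and the maximum is at least $y_t$. With $h=(t-a_0^*)/(1-\theta_0)$, we obtain $0<a_i^*\le a_i^\circ<1$ and the upper bound in (A.5).

If $a_0^*\le1$, then $a^*=a^\circ$ and $h\ge t$. If $a_0^*>1$, optimality and concavity give
$$
\lambda h^{\lambda-1}=G'(t-a_0^*)\le u_0'(1)=\lambda\theta_0^{1-\lambda},
$$
so $h\ge1/\theta_0$. Finally, $u^*$ is concave and agrees with $\hat u$ near $a^*$. Hence $a^*$ is also its unique maximizer.

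(ii) Suppose first that $\bar a\le1$. If $a_0\le1$, then $a$ is feasible in (3.3), and the claim follows.

If $a_0>1$, put $b=\min(a_0,t)\ge a_0^\circ$. Then
$$
\sum_{i\ge1}u_i(a_i)\ge G(t-b).
$$
This is trivial when $b=t$, and otherwise follows from $y^*\ge u_0^*(a_0)+G(t-a_0)$. Define $a_0'=a_0^\circ$ and $a_i'=a_i+(b-a_0^\circ)e_i$. The reverse Minkowski inequality gives
$$
\Big\{\sum_{i\ge1}e_i^{1-\lambda}(a_i')^\lambda\Big\}^{1/\lambda}\ge(t-b)+(b-a_0^\circ)=t-a_0^\circ .
$$
Thus $u(a')\ge y_t$, so $a'$ is feasible in (3.3). Since $|a'|\le|a|$ and $\bar a'\ge\bar a$, the claim follows.

Now suppose that $\bar a>1$. The segment from $a^*$ to $a$ contains a point $a''$ with $\bar a''=1$, and $u^*(a'')\ge y^*$ by concavity. The case already proved gives $|a''|\ge t+r^*(t)>|a^*|$. As $|\cdot|$ is linear on the segment, $|a|\ge|a''|$. ∎

### A.5. Proof of the upper bounds

**Lemma 5.** *Let $r<r^*(t)$. Consider a close sequence whose normalized profiles converge to continuations. Let $h$ be given by Lemma 4 for the limiting profile of $\tilde V$. Then*
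$$
\mathrm{LRR}_\tau(\tilde P)\sim\delta\varrho,\qquad \varrho=Lh^{1-\lambda}/(\lambda\sigma).
$$

*Proof.* *Step 1: changing one mediator at a time.* Let $\tilde U_{ij}$ have the law of $\phi_i(M_i)$ under $\tilde P_j$. With independent summands, define
$$
T^{(i)}=\tilde V+\sum_{l\le i}\tilde U_{l0}+\sum_{l>i}\tilde U_{l1}\qquad(i=0,\ldots,k).
$$
Let $q$ be the $\tau$th quantile of $T^{(0)}$, and put $\pi_i=\mathrm{pr}(T^{(i)}>q)$. Then $\pi_0=p$ and $\mathrm{LRR}_\tau(\tilde P)=\log(\pi_0/\pi_k)$. By Lemma 4, all these sums have the same $a^*$ and $y^*$. By Lemma 1(ii), $q\to y^*$.

Fix $i\ge1$. Let $\Xi$ be $q$ minus the sum of the $k$ terms common to $T^{(i-1)}$ and $T^{(i)}$. Put
$$
m=\phi_i^{-1}(\Xi),\qquad \tilde p_j=\tilde P_j(M_i>m),\qquad p_j=P_j(M_i>m).
$$
These are functions of $\Xi$, and $\pi_{i-1}=E\tilde p_1$, $\pi_i=E\tilde p_0$. For a small fixed $\epsilon>0$, let $\mathcal E$ be the event $|\Xi-u_i(a_i^*)|\le\epsilon$.

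*Step 2: on $\mathcal E$.* Lemma 3 gives $m/\sigma=\Xi+o(1)$, so $p_j=n^{-a_i^*+O(\epsilon)}$. By (3.4), $r<\gamma(1-a_i^*)$. For small $\epsilon$, (A.2) therefore gives $\log(\tilde p_j/p_j)=o(|\delta|)$.

Also $\log(p_1/p_0)=\Lambda_i(m+\delta_i)-\Lambda_i(m)$ and $u_i'(a_i^*)=\lambda h^{\lambda-1}$. By (A.1), uniformly on $\mathcal E$ for large $n$,
$$
\log(\tilde p_1/\tilde p_0)=\delta_i\varrho+O(\epsilon|\delta|\varrho).
$$
Consequently,
$$
E(\tilde p_0;\mathcal E)=e^{-\vartheta}E(\tilde p_1;\mathcal E)\quad\text{for some }\vartheta=\delta_i\varrho+O(\epsilon|\delta|\varrho). \tag{A.6}
$$

*Step 3: off $\mathcal E$.* Represent either $T^{(i-1)}$ or $T^{(i)}$ through its profiles and $A$. There is an open neighbourhood $\mathcal N$ of $a^*$ such that, for large $n$, $A\in\mathcal N$ implies $\mathcal E$. Uniqueness of $a^*$ gives $\inf\{|a|:a\notin\mathcal N,\ u^*(a)\ge y^*\}>t$. Apply Lemma 1(i) with $c=\infty$ on $\mathcal N$ and $c=0$ elsewhere. For some $c_3>0$,
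$$
E(\tilde p_j;\mathcal E^c)\le p\,n^{-c_3}. \tag{A.7}
$$

Next, $n^{-A_i}$ is uniform on $(0,1)$, so
$$
\tilde p_j\min\{1,(n\tilde p_j)^{-\gamma}\}\le\int_0^{\tilde p_j}\min\{1,(nv)^{-\gamma}\}\,dv
=E\{n^{-\gamma(1-A_i)_+};\ \tilde U_{ij}>\Xi\mid\Xi\}.
$$
Since $(1-a_i)_+\ge(1-\bar a)_+$, Lemmas 1(i) and 4(ii) give
$$
E[\tilde p_j\min\{1,(n\tilde p_j)^{-\gamma}\}]\le p\,n^{-r^*(t)+o(1)}. \tag{A.8}
$$

By (A.1) and monotonicity, eventually $\Lambda_i'\le L$ at all values of depth at most two. Treating the case $\max(p_0,p_1)<1/n$ separately, we obtain, for every $m$,
$$
|p_1^\gamma-p_0^\gamma|\le L|\delta_i|\max(p_0,p_1)^\gamma+n^{-\gamma}.
$$
Let $\mu=\max(\tilde p_0,\tilde p_1)$. By (A.2), $|\tilde p_1^\gamma-\tilde p_0^\gamma|\le L|\delta_i|\mu^\gamma+n^{-\gamma+o(1)}$. Hence
$$
|\tilde p_1-\tilde p_0|\le\min\{\mu,\ \gamma^{-1}\mu^{1-\gamma}|\tilde p_1^\gamma-\tilde p_0^\gamma|\}
\le n^{o(1)}\big[|\delta|\mu+\mu\min\{1,(n\mu)^{-\gamma}\}\big].
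$$
Combine this with (A.7), (A.8) and $r<r^*(t)$. For some $c_4>0$,
$$
E(|\tilde p_1-\tilde p_0|;\mathcal E^c)\le|\delta|\,p\,n^{-c_4}. \tag{A.9}
$$

*Step 4: conclusion.* Since $\delta$ is bounded and $\varrho=o(L)$, we have $e^{|\vartheta|}=n^{o(1)}$ and $|1-e^{-\vartheta}|\le|\delta|n^{o(1)}$. By (A.6), (A.7) and (A.9), for some $c_5>0$,
$$
|\pi_i-e^{-\vartheta}\pi_{i-1}|\le|\delta|\,p\,n^{-c_5}.
$$
Induction from $\pi_0=p$ gives $\pi_i=p\,n^{o(1)}$ and $\log(\pi_{i-1}/\pi_i)=\delta_i\varrho+O(\epsilon|\delta|\varrho)$. Sum over $i$ and let $\epsilon$ decrease to zero. ∎

*Proof of Theorems 2(i) and 3(i).* The true sequence is close to itself and has $h=t$. This gives the asymptotic expression for $\mathrm{LRR}_\tau$. By Lemma 5 and (A.5), for any close sequence all limit points of $\mathrm{LRR}_\tau(\tilde P)/\mathrm{LRR}_\tau$ lie in $[\Gamma_-,\Gamma_+]$. Since the sequence is arbitrary, the conclusion is uniform over specifications satisfying (A.2).

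With probability at least $1-1/n$, we have $P\in\mathcal C_n$. By Lemma 2, all members of $\mathcal C_n$ then satisfy (A.2). This proves Theorem 3(i). Theorem 2(i) follows because $\Gamma_->0$. ∎

### A.6. Proof of the lower bounds

Call two sequences *indistinguishable* if the total variation distance between their $n$-sample laws tends to zero. Call a sequence *strictly smooth* if it satisfies the last sentence of Condition 3(c).

**Lemma 6.** *Suppose that the laws $P_0$ and $P_1$ of a strictly smooth sequence are changed by $o(1/n)$ in total variation. The change extends to the other values of $z$ so that the new sequence is strictly smooth and indistinguishable from the old one.*

*Proof.* A maximal coupling gives a Markov kernel that carries $P_j$ to its replacement and moves $(M,Y)$ with $P_j$-probability $o(1/n)$. Apply it to $P_z$ for every $z\in W_{j0}$; the two windows are disjoint for large $n$. Strict smoothness extends from sets to functions with values in $[0,1]$, by integration over level sets. Each $P_z$ therefore changes by $o(1/n)$, uniformly in $z$. Both conclusions follow. ∎

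Put $\ell_0=L+\log L$. Let $V^\dagger$ be $V$ conditioned on $\Lambda_0(V)\le\ell_0$. Its density is log-concave, and its total variation distance from $V$ is $1/(nL)$. The profile of $V^\dagger/\sigma$ converges to $u_0\{\min(a,1)\}$.

*Proof of Theorem 2(ii).* It suffices to construct an indistinguishable null sequence in $\mathcal P_n$. By passing to subsequences, we may fix the sign of $\delta$. We treat $\delta>0$. For $\delta<0$, interchange $U_{l0}$ and $U_{l1}$ below and alter the mediator law near $z_0$.

Replace $V$ by $V^\dagger$. Let $q$ be the $\tau$th quantile of $T=V^\dagger+\sum_lU_{l0}$. By Lemma 1(ii), $q/\sigma\to y_t$. For an index $i$ and a number $\ell$ to be chosen, multiply the density of $U_{i1}$ by
$$
w_\epsilon(v)=\exp[-\epsilon\{\Lambda_i(v)-\ell\}_+]
$$
and renormalize. Since $\Lambda_i$ is convex, the new density is log-concave.

Let $\pi(\epsilon)$ be the resulting probability that $V^\dagger+\sum_lU_{l1}>q$. It is continuous in $\epsilon$, and $\pi(0)>p$. If $\pi(\epsilon_n)\le p$, then some $\epsilon\in[0,\epsilon_n]$ gives $\pi(\epsilon)=p$, which is the null hypothesis.

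*Case 1: $t>t^*$.* Choose $i$ with $a_i^\circ>1$, and take $\ell=\ell_0$ and $\epsilon_n=1$. The altered mediator, divided by $\sigma$, has limiting profile $u_i[\min\{a,(1+a)/2\}]$. This is at most $u_i(a)$, and is strictly smaller at $a_i^\circ$.

Since $a^\circ$ was the unique maximizer, Lemma 1(ii) shows that the new $\tau$th quantile, divided by $\sigma$, has a limit below $y_t$. Thus $\pi(1)\le p$ eventually. For every $\epsilon\le1$, the total change is $O\{1/(nL)\}$ in total variation, so Lemma 6 applies.

*Case 2: $t\le t^*$ and $r>r^*(t)$.* Choose a minimizer $a$ of (3.3) with $\bar a\le1$. One exists, because moving a feasible point with $\bar a>1$ towards $a^\circ$ preserves feasibility and does not increase $|a|$. Choose $i$ with $a_i=\bar a$, and take
$$
\ell=a_iL,\qquad \epsilon_n=n^{-\gamma(1-a_i)}/B .
$$

We show that $\pi(\epsilon_n)<p$ by comparing three quantities.

- By Lemma 1(ii), $q+1$ eventually has depth at most $t+1$ for $T$. Log-concavity of the survival function of $T$ gives $\pi(0)\le pe^{\delta L}$. Hence $\pi(0)-p\le p\,n^{-r+o(1)}$.
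- The normalizing constant $N=Ew_{\epsilon_n}(U_{i1})$ satisfies $1-N\le\epsilon_nn^{-a_i}\le n^{-\gamma}$.
- For a small $c>0$, consider the event that each of $V^\dagger,U_{11},\ldots,U_{k1}$ has depth above the corresponding $a_l+c$. Before reweighting, its probability is $n^{-|a|-(k+1)c}$. For large $n$, on this event the sum exceeds $q$ and $1-w_{\epsilon_n}\ge\epsilon_n/2$.

It follows that
$$
N\{\pi(\epsilon_n)-p\}\le p\big\{n^{-r+o(1)}+n^{-\gamma}-n^{-r^*(t)-(k+1)c+o(1)}\big\}.
$$
Since $r^*(t)<\min(r,\gamma)$, the right side is eventually negative when $c$ is small.

It remains to extend the reweighting, for any $\epsilon\le\epsilon_n$, to the other values of $z$. Put $d_z=\|z-z_1\|$ and
$$
w^z=1-(1-d_z/\epsilon_n)_+\{1-w_\epsilon(M_i)\}.
$$
Replace $P_z$ by the law with density proportional to $w^z$ with respect to $P_z$.

Outside the event $\Lambda_i(M_i)>2L$, which has $P_1$-probability $n^{-2}$, we have $w_\epsilon\ge1/2$ and $0\le w^z-w_\epsilon\le2Ld_z$ for large $n$. Since $L=o(B)$, strict smoothness gives
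$$
\int_Cw^z\,dP_z=\{1+o(B)d_z\}\int_Cw_\epsilon\,dP_1+o(1/n),
$$
uniformly over Borel sets $C$ and $d_z\le1/B$. Dividing by the same expression for the whole space shows that the new sequence is strictly smooth.

The chi-squared divergence of the new conditional law from $P_z$ is zero for $d_z\ge\epsilon_n$. Otherwise it is at most
$$
2E_z(1-w_\epsilon)^2=O(\epsilon_n^2n^{-a_i})+o(1/n).
$$
By Condition 3(c), $n$ times the divergence for one observation is
$$
O(n^{1-a_i}\epsilon_n^{2+D})+o(1)=O(B^{-2-D})+o(1)\to0 .
$$
The two sequences are therefore indistinguishable. Finally, replace $V$ by $V^\dagger$ using Lemma 6. Neither case changes $g_i$, $H$ or $\beta_i$. ∎

*Proof of Theorem 3(ii).* It suffices to find two sequences in $\mathcal P_n$, indistinguishable from $P$, whose effects divided by $\mathrm{LRR}_\tau$ tend to $\Gamma_-$ and $\Gamma_+$. Under $P$, the interval $J$ then covers each with probability at least $1-\omega-o(1)$. If $t\le1/\theta_0$, use $P$ for both. Suppose that $t>1/\theta_0$.

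Replacing $V$ by $V^\dagger$ gives $a^*=a^\circ$ and $h=(t-1)/(1-\theta_0)$.

For the other sequence, let $f$ be the density of $V$, and define $v_n$ by $\Lambda_0(v_n)=\ell_0$. Beyond $v_n$, replace the convex function $-\log f$ by its right tangent at $v_n$, and renormalize. The result is log-concave.

Since $-\log f=\Lambda_0-\log\Lambda_0'$, (A.1) gives $-\log f(\sigma\zeta)/L\to u_0^{-1}(\zeta)$. By convexity, the slope of the tangent is asymptotic to $\Lambda_0'(v_n)$. The new tail therefore has mass asymptotic to $1/(nL)$, and the limiting profile continues $u_0$ along its tangent at one. The first-order condition in Lemma 4 gives $h=1/\theta_0$.

Both changes are $o(1/n)$ in total variation. They define close sequences, which are indistinguishable from $P$ by Lemma 6. Lemma 5 gives the limiting ratio $(h/t)^{1-\lambda}$, which equals $\Gamma_+$ for the first sequence and $\Gamma_-$ for the second. ∎

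### A.7. Proofs for Section 4

*Proof of Corollary 1.* The formulas for $t^*$ and $y_t$ follow by substitution. As in Case 2 above, we may restrict (3.3) to $a_1\le1$. With $b_i=a_i^{1/2}$, the problem is to minimize
$$
\gamma-t+b_0^2+(1-\gamma)b_1^2
$$
subject to $\theta_0^{1/2}b_0+\theta_1^{1/2}b_1\ge y_t$ and $0\le b_0,b_1\le1$. Without the upper bounds, the solution is
$$
b_0=\frac{(1-\gamma)\theta_0^{1/2}y_t}{1-\gamma\theta_0},\qquad b_1=\frac{\theta_1^{1/2}y_t}{1-\gamma\theta_0},
$$
which gives the third formula.

At most one of these numbers exceeds one, because $y_t<\theta_0^{1/2}+\theta_1^{1/2}$. If one does, convexity shows that its upper bound is active. Setting $b_1=1$ gives the first formula. The unconstrained $b_0$ exceeds one only if $t>1/\theta_0$. Setting $b_0=1$ then gives $b_1^2=t-1$ and the second formula. ∎

*Proof of Proposition 1.* By Lemma 6, it suffices to reach each null by changing $P_0$ and $P_1$ by $o(1/n)$. Take $1<t'<t$, and let $b_j$ be the $(1-n^{-t'})$th quantile of $Y$ under $P_j$.

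(i) By Lemma 1(ii), both $Q_{10}(\tau)$ and $Q_{11}(\tau)$ eventually exceed $b_1$. By continuity, $Q_{00}(\tau)>b_0$. Transform the outcome under exposure $s_j$ by an increasing homeomorphism that fixes $(-\infty,b_j]$. This preserves Condition 1 and changes $P_j$ by at most $n^{-t'}$. The two maps can be chosen to send $Q_{00}(\tau)$ and either one of $Q_{10}(\tau)$, $Q_{11}(\tau)$ to a common value.

(ii) Suppose that $\delta>0$; otherwise interchange the two mediator laws. Mix the law of $U_{10}$, with weight $\epsilon$, with a translate far to the right. The probability that the cross-world outcome exceeds $Q_{11}(\tau)$ is below $p$ at $\epsilon=0$. It is above $p$ at $\epsilon=2p$ if the translation is large enough. An intermediate $\epsilon=o(1/n)$ gives the null.

(iii) Replace $Y(s_1,m)$ by $\min\{Y(s_1,m),b_1\}$. Then, independently with probability $2p$, replace it by a uniform variable on $(b_1,b_1+1)$. Stochastic monotonicity is preserved, and $P_1$ changes by at most $n^{-t'}+2p$. Both nested outcomes now have $\tau$th quantile $b_1+1/2$. ∎
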